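\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Res}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large Finite-rank feedbacks for the parabolic $H^{\infty}$-optimal control problem: lossless truncation and a sharp root-exponential rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We study how much $H^{\infty}$ performance is lost when the state feedback of a parabolic system is required to have finite rank. The leading operator satisfies a G\aa rding inequality in a compactly embedded variational triplet, and the input and output operators are only assumed bounded. First, we show that the Fourier truncations of any bounded stabilizing feedback with positive attenuation level, corrected by terms of bounded rank, have exactly that level from some order on. This removes the error term and the Hilbert--Schmidt and sign hypotheses from a recent theorem of Marinoschi. Second, for stabilizable and detectable systems with the standard normalized control penalty, we prove that feedbacks of rank $N$ come within $Ce^{-c\sqrt N}$ of the optimal level, whether or not it is attained and however slowly the eigenvalues of the leading operator grow. An example shows that the exponent $\sqrt N$ is best possible in this class.

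\medskip

Keywords: $H^{\infty}$-control, finite-rank feedback, optimal attenuation, Riccati equation, rate of convergence

\medskip

MSC 2020: 93B36, 93B52, 93C25, 41A25

\section{Introduction}

In $H^{\infty}$-optimal control one looks for a stabilizing feedback that makes the gain from the disturbance to the output as small as possible. The subject started with \cite{Zames}, and its state-space solution by Riccati equations \cite{DGKF} was carried over to infinite-dimensional systems in \cite{Keulen}, \cite[Chapter 6]{LT} and, for parabolic systems, \cite{GM-23}, among other works. The resulting feedback generally has infinite rank, whereas an implementation has finitely many actuators and measurements. Ito and Morris \cite{Ito} proved that, under suitable conditions on an approximation scheme, the approximate Riccati solutions and optimal levels converge, and finite-dimensional designs eventually achieve any strictly suboptimal level. Output feedback is treated in \cite{Morris}, Dirichlet boundary control in \cite{GuoTan}, and reduced-order stabilization with unbounded operators in \cite{NP}. For the linear-quadratic problem, rates that are powers of the mesh size are given in \cite[Chapter 4]{LT}. If the output space is finite-dimensional, the singular values of the linear-quadratic Riccati operator decay like $e^{-c\sqrt N}$ \cite{Opmeer}, \cite{Stillfjord}, but with data of infinite rank this fails in general. At the optimal $H^{\infty}$ level there is a further obstacle: the infimum may not be attained, and nearly optimal gains may blow up, even for matrices \cite{Scherer}.

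Our starting point is Theorem 2.2 of Marinoschi \cite{GM}, which builds on \cite{GM-Ric}. It assumes a coercive leading operator, Hilbert--Schmidt data and a nonnegative quadratic term in the Riccati equation. It asserts that truncating the Fourier series of the Riccati solution $P$ gives a stabilizing feedback whose output $z_N$ satisfies
\begin{equation}
\|z_N\|_{L^2}\le \gamma\|w\|_{L^2}+C\varepsilon_N^{1/2},\qquad
\varepsilon_N=\sum_{j>N}\|Pe_j\|^2. \label{old}
\end{equation}
Here $w$ is the disturbance and $\gamma$ is the level for which $P$ was computed. The state, control and output are approximated with errors $O(\varepsilon_N^{1/2})$.

We improve this theorem in two directions, for parabolic systems with bounded input and output operators. Section 2 deals with an arbitrary bounded stabilizing feedback. Theorem \ref{T2} shows that a correction of bounded rank removes the last term of (\ref{old}) for large $N$, even when the feedback has no performance margin, and it gives smaller errors for the trajectories. Thus a positive optimal level that is attained at all is attained with finite rank. Section 3 treats an auxiliary system whose controls are confined to a subspace. Section 4 contains the main result, Theorem \ref{T4}: if the system is stabilizable and detectable and the control penalty is normalized, then rank $O(\log^2(1/\varepsilon))$ suffices to come within $\varepsilon$ of the optimal level. No compactness or smoothness of the input and output operators is needed. Section 5 shows that this order is sharp, that plain Fourier truncation may converge no faster than a power of $N$, and that the rate fails without a control penalty.

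To our knowledge, neither the exact attainment with finite rank nor this rate for the optimal level was known. The results concern the rank of the feedback. We do not estimate the cost of computing it, and the constants depend on the system.

\subsection{Notation and a preliminary result}

All Hilbert spaces are real and separable. They are complexified when we use the Laplace transform $\widehat f(s)=\int_0^\infty e^{-st}f(t)dt$. The real subspace \emph{generated} by a set of complex vectors is the span of their real and imaginary parts. The orthogonal projection onto a closed subspace $X$ is denoted by $\Pi_X$. For spaces of states it is always taken in $H$.

Let $V\subset H\subset V'$ be an infinite-dimensional variational triplet with $V$ compactly embedded in $H$, and let $J:V\to V'$ be the canonical isomorphism. We fix an orthonormal basis of $H$ with $Je_j=\rho_j^2e_j$ and $0<\rho_j\uparrow\infty$, and put $H_N=\operatorname{span}\{e_1,\dots,e_N\}$. Then
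\begin{equation}
\|(I-\Pi_{H_N})y\|_H\le\rho_{N+1}^{-1}\|y\|_V,\qquad y\in V. \label{jackson}
\end{equation}
We abbreviate $L^2(0,\infty;X)$ to $L^2(X)$. When $X$ is $H$ or one of the input and output spaces below, its norm and scalar product are written $\|\cdot\|_2$ and $(\cdot,\cdot)_2$. We set
\[
\Y=L^2(V)\cap H^1(0,\infty;V').
\]
This space embeds continuously in the space of continuous $H$-valued functions on $[0,\infty)$ that vanish at infinity. The letters $C$ and $c$ denote positive constants independent of the order of approximation, the initial state and the disturbance.

We shall use the analytic Fredholm theorem in the following form \cite[Section XI.8]{GGK}.

\begin{theorem}\label{T1}
Let $\Psi$ be a holomorphic operator function on a connected open subset of $\mathbb C$. Suppose that $I-\Psi(s)$ is compact for all $s$ and that $\Psi$ is invertible at one point. Then $\Psi^{-1}$ is meromorphic, and all coefficients of its principal parts have finite rank.
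\end{theorem}

\subsection{The $H^{\infty}$-control problem with a rank constraint}

Given Hilbert spaces $U$, $W$, $Z$, consider
\begin{align}
y'+Ay&=B_1w+B_2u,\quad t>0,\qquad y(0)=y_0\in H, \label{state}\\
z&=C_1y+D_1u, \label{output}
\end{align}
with $w\in L^2(W)$. Throughout the paper we assume:

\smallskip
$(h_1)$ $A\in L(V,V')$, and $\langle Ay,y\rangle+\mu\|y\|_H^2\ge\omega\|y\|_V^2$ on $V$ for some $\omega>0$, $\mu\ge0$;

\smallskip
$(h_2)$ $B_1\in L(W,H)$, $B_2\in L(U,H)$, $C_1\in L(H,Z)$, $D_1\in L(U,Z)$.

\smallskip
\noindent In Sections 3 and 4 we also assume:

\smallskip
$(h_3)$ $D_1^*C_1=0$, $D_1^*D_1=I$, and there are $K\in L(H,U)$ and $M\in L(Z,H)$ such that $-A+B_2K$ and $-A+MC_1$ generate exponentially stable semigroups.

\smallskip
\noindent In the coercive case $\mu=0$ one may take $K=0$ and $M=0$.

We recall some standard consequences of $(h_1)$ (see \cite{Tanabe}). For $T\in L(H,H)$, the operator $-A+T$ with domain $D(A)=\{y\in V:Ay\in H\}$ has compact resolvent and generates an analytic semigroup. For some $\kappa_0,r_0>0$,
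\begin{equation}
\|(s+A-T)^{-1}\|\le C/|s|\quad\mbox{if }|\re s|\le\kappa_0|\im s|,\ |s|\ge r_0. \label{sector}
\end{equation}
The same holds for $A^*$. If the semigroup is exponentially stable, the resolvent is bounded in $L(H,V)$ on the imaginary axis. In that case, for $f\in L^2(H)$, the problems
\[
y'+Ay-Ty=f,\quad y(0)=y_0,\qquad\mbox{and}\qquad -p'+A^*p-T^*p=f
\]
have unique solutions in $\Y$, and
\begin{equation}
\|y\|_{\Y}\le C(\|y_0\|_H+\|f\|_2),\qquad \|p\|_{\Y}\le C\|f\|_2. \label{wp}
\end{equation}
By Datko's theorem \cite{Datko}, a $C_0$-semigroup whose orbits all lie in $L^2(H)$ is exponentially stable.

We call $F\in L(H,U)$ \emph{stabilizing} if $-A+B_2F$ generates an exponentially stable semigroup. Its \emph{level} $\gamma(F)$ is the norm of the map $w\mapsto z$ from $L^2(W)$ to $L^2(Z)$ for $u=Fy$ and $y_0=0$. It equals the supremum of the norm of the transfer function on the imaginary axis. We shall compare
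\begin{align*}
\gamma_*&=\inf\{\gamma(F):F\mbox{ stabilizing}\},\\
\gamma_{*,N}&=\inf\{\gamma(F):F\mbox{ stabilizing},\ \rank F\le N\}.
\end{align*}
A feedback of rank $N$ uses $N$ scalar measurements and $N$ actuators.

The usual feedback for a level $\gamma$ is $-B_2^*P$, where
\begin{equation}
A^*P+PA+P\Gamma P=C_1^*C_1,\qquad \Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^*. \label{ric}
\end{equation}
Riccati equations are understood as identities of bilinear forms on $D(A)$. In \cite{GM} the operator $P$ is taken to be diagonal in the basis $\{e_j\}$. This is an additional restriction, because the computation there checks only the diagonal entries of (\ref{ric}). For instance, $A=J$ and $\Gamma=0$ give
\[
(Pe_j,e_k)_H=\frac{(C_1e_j,C_1e_k)_Z}{\rho_j^2+\rho_k^2}.
\]
We therefore take $F\Pi_{H_N}$ as the Fourier truncation of $F$. It agrees with the truncation in \cite{GM} when $P$ is diagonal. No result of \cite{GM} is used in our proofs.

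\section{The case of a given feedback}

In this section only $(h_1)$ and $(h_2)$ are assumed. In particular, $D_1$ may be zero.

\begin{definition}\label{D2}
Let $X^c\subset V$ and $U^c\subset U$ be finite-dimensional subspaces. The corrected truncation of $F\in L(H,U)$ is
\begin{equation}
F_N=F-E_N,\qquad E_N=(I-\Pi_{U^c})F(I-\Pi_{H_N+X^c}). \label{FN}
\end{equation}
\end{definition}

Since $F_N=F\Pi_{H_N+X^c}+\Pi_{U^c}F(I-\Pi_{H_N+X^c})$, this operator differs from $F\Pi_{H_N}$ by an operator of rank at most $\dim X^c+\dim U^c$. The two spaces will account for the frequencies at which the closed-loop gain reaches $\gamma$. Two-sided interpolation at peak frequencies is a known device for computing $L^\infty$ norms \cite{Aliyev}. Here we use it to preserve an inequality at all frequencies.

Denote by $(y,u,z)$ and $(y_N,u_N,z_N)$ the responses of (\ref{state})--(\ref{output}) to the same data $(y_0,w)$ under $F$ and $F_N$, respectively.

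\begin{theorem}\label{T2}
Assume $(h_1)$, $(h_2)$. Let $F$ be stabilizing, let $\gamma>0$ satisfy $\gamma(F)\le\gamma$, and put
\[
\theta_N=\rho_{N+1}^{-1}\|F(I-\Pi_{H_N})\|_{L(H,U)}.
\]
There are finite-dimensional spaces $X^c$, $U^c$, independent of $N$, such that for all large $N$ the feedback (\ref{FN}) is stabilizing and
\begin{equation}
\gamma(F_N)\le\gamma. \label{lossless}
\end{equation}
More precisely, for $y_0=0$ and all $w\in L^2(W)$,
\begin{equation}
\bigl|\,\|z_N\|_2^2-\|z\|_2^2\,\bigr|\le C\theta_N\bigl(\gamma^2\|w\|_2^2-\|z\|_2^2\bigr). \label{relative}
\end{equation}
If $\gamma=\gamma(F)$, equality holds in (\ref{lossless}). If $\gamma>\gamma(F)$, both spaces can be taken to be zero. For arbitrary $y_0\in H$,
\begin{equation}
\|y_N-y\|_{\Y}+\|u_N-u\|_2+\|z_N-z\|_2\le C\theta_N(\|y_0\|_H+\|w\|_2), \label{errors}
\end{equation}
and $(y_N,u_N,z_N)\to(y,u,z)$ in $H\times U\times Z$, uniformly for $t\ge0$.
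\end{theorem}

\noindent\textbf{Proof.} We begin with the choice of the spaces. On a strip $|\re s|<\alpha$ the resolvent $R(s)=(s+A-B_2F)^{-1}$ is holomorphic with values in $L(H,V)$. On this strip define the holomorphic functions
\begin{gather*}
G_1(s)=(C_1+D_1F)R(s)B_1,\qquad G_2(s)=(C_1+D_1F)R(s)B_2+D_1,\\
T_1(s)=R(s)B_1\in L(W,V),\qquad T_2(s)=G_2(-\bar s)^*G_1(s)\in L(W,U),\\
\Psi(s)=I-\gamma^{-2}G_1(-\bar s)^*G_1(s).
\end{gather*}
All of them are bounded on the imaginary axis. The operator $G_1(s)$ is compact, $0\le\Psi(i\xi)\le I$ for real $\xi$, and $\Psi(i\xi)\to I$ in norm as $|\xi|\to\infty$ by (\ref{sector}). By Theorem \ref{T1}, $\Psi^{-1}$ has finitely many poles on the imaginary axis. It has none there if $\gamma>\gamma(F)$.

The principal parts of $T_1\Psi^{-1}$ and $T_2\Psi^{-1}$ at these poles have coefficients of finite rank. Let $X^c\subset V$ and $U^c\subset U$, respectively, be generated by the ranges of these coefficients. Once the principal parts are subtracted, both functions are bounded on the whole imaginary axis. Writing $T_kh=(T_k\Psi^{-1})\Psi h$, we get for $h\in W$ and all but finitely many $\xi$
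\[
\dist_V(T_1(i\xi)h,X^c)^2+\|(I-\Pi_{U^c})T_2(i\xi)h\|_U^2
\le C\|\Psi(i\xi)h\|_W^2\le C(\Psi(i\xi)h,h)_W.
\]
For $y_0=0$ put $q(w)=\gamma^2\|w\|_2^2-\|z\|_2^2\ge0$. In this case $\widehat y=T_1\widehat w$ and $\widehat z=G_1\widehat w$, so Plancherel's theorem yields
\begin{equation}
\int_0^\infty\dist_V(y(t),X^c)^2dt+\int_{\mathbb R}\|(I-\Pi_{U^c})(T_2\widehat w)(i\xi)\|_U^2d\xi\le Cq(w). \label{slack}
\end{equation}

Next we prove stability and (\ref{errors}). The operator $E_N$ vanishes on $X^c$, and
\[
I-\Pi_{H_N+X^c}=(I-\Pi_{H_N})(I-\Pi_{H_N+X^c})(I-\Pi_{H_N}).
\]
Hence (\ref{jackson}) gives
\begin{equation}
\|E_Nh\|_U\le\theta_N\dist_V(h,X^c)\le\theta_N\|h\|_V,\qquad h\in V. \label{EN}
\end{equation}
Let $y_0$ be arbitrary and put $v=E_Ny_N$. The difference $\phi=y_N-y$ solves
\begin{equation}
\phi'+A\phi-B_2F\phi=-B_2v,\qquad\phi(0)=0. \label{diff}
\end{equation}
Applying (\ref{wp}) with $v$ cut off at a time $\tau$, we have $\|\phi\|_{L^2(0,\tau;V)}\le C\|v\|_{L^2(0,\tau;U)}$ with $C$ independent of $\tau$. Therefore
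\[
\|v\|_{L^2(0,\tau;U)}\le\|E_Ny\|_2+C\theta_N\|v\|_{L^2(0,\tau;U)}.
\]
Since $\theta_N\to0$, for large $N$ we may absorb the last term and let $\tau\to\infty$. This gives
\begin{equation}
\|v\|_2\le2\|E_Ny\|_2\le C\theta_N(\|y_0\|_H+\|w\|_2),\qquad\|\phi\|_{\Y}\le C\|v\|_2. \label{v}
\end{equation}
Taking $w=0$ and using Datko's theorem, we see that $F_N$ is stabilizing. The identities
\begin{equation}
u_N-u=F\phi-v,\qquad z_N-z=(C_1+D_1F)\phi-D_1v \label{uz}
\end{equation}
now prove (\ref{errors}). In particular $\phi\to0$ in $H$ uniformly in time. We also have $u_N-u=F_N\phi-E_Ny$. The operators $E_N$ are uniformly bounded and tend strongly to zero, and $\{y(t):t\ge0\}$ is relatively compact in $H$. Thus $u_N$ and $z_N$ converge uniformly too.

Finally, let $y_0=0$. By (\ref{slack}), (\ref{EN}) and the first inequality in (\ref{v}),
\[
\|v\|_2\le C\theta_Nq(w)^{1/2}.
\]
By (\ref{diff}) and (\ref{uz}), $\widehat z_N=G_1\widehat w-G_2\widehat v$. Consequently, with all functions evaluated at $i\xi$,
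\[
\|z_N\|_2^2-\|z\|_2^2=\frac1{2\pi}\int_{\mathbb R}\left(\|G_2\widehat v\|_Z^2-2\re(T_2\widehat w,\widehat v)_U\right)d\xi .
\]
The values of $v$ are orthogonal to $U^c$, so $T_2\widehat w$ can be replaced here by $(I-\Pi_{U^c})T_2\widehat w$. By (\ref{slack}), the right-hand side is at most $C(\theta_N^2+\theta_N)q(w)$ in absolute value. This proves (\ref{relative}), and (\ref{lossless}) follows as soon as $C\theta_N\le1$. If $\gamma=\gamma(F)$, apply (\ref{relative}) to disturbances $w_k$ of norm one with $q(w_k)\to0$ to obtain $\gamma(F_N)=\gamma$.\hfill$\square$

\medskip

For $F=-B_2^*P$ with $P$ Hilbert--Schmidt we have $\theta_N\le\|B_2\|\rho_{N+1}^{-1}\varepsilon_N^{1/2}$. So (\ref{errors}) gains a factor $\rho_{N+1}^{-1}$ over the estimates in \cite{GM}, and (\ref{lossless}) is (\ref{old}) without its last term. The choice $\gamma=\gamma_*$ gives the following consequence.

\begin{corollary}\label{C2}
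Assume $(h_1)$, $(h_2)$. If $\gamma_*>0$ is the level of some bounded stabilizing feedback, then it is the level of a stabilizing feedback of finite rank.
\end{corollary}

\section{An auxiliary system with restricted controls}

If $\gamma_*$ is not attained, there is no optimal feedback to truncate. We shall instead restrict the controls to a subspace and solve the problem for the restricted system. The two lemmas below follow the known variational approach to the Riccati equation (see \cite{Keulen}, \cite[Chapter 6]{LT}, \cite{GM-23}). We prove them because we need the open-loop formulation, with constants independent of the subspace.

Assume $(h_1)$--$(h_3)$. By Theorem \ref{T2} we may take $K$ of finite rank. Let $U_K$ be its range. Fix a closed subspace $U_0$ with $U_K\subset U_0\subset U$, and write $B=B_2\Pi_{U_0}$.

A pair $(y,u)\in\Y\times L^2(U_0)$ satisfying (\ref{state}) is called \emph{admissible}. Its cost is
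\[
\mathcal J(y,u)=\|z\|_2^2=\|C_1y\|_2^2+\|u\|_2^2.
\]
The control may depend on the whole function $w$. Subtracting $MC_1y$ from both sides of (\ref{state}) and using (\ref{wp}), we see that every solution of finite cost lies in $\Y$ and satisfies
\begin{equation}
\|y\|_{\Y}\le C\bigl(\|y_0\|_H+\|w\|_2+\mathcal J(y,u)^{1/2}\bigr). \label{detect}
\end{equation}

\begin{lemma}\label{L31}
For $y_0\in H$ and $w\in L^2(W)$, the system
\begin{equation}
y'+Ay+BB^*p=B_1w,\qquad -p'+A^*p=C_1^*C_1y,\qquad y(0)=y_0 \label{opt}
\end{equation}
has a unique solution in $\Y\times\Y$. It satisfies $\|y\|_{\Y}+\|p\|_{\Y}\le C(\|y_0\|_H+\|w\|_2)$, with $C$ independent of $U_0$. If $u=-B^*p$, then for every admissible pair $(\tilde y,\tilde u)$ with the same data
\begin{equation}
\mathcal J(\tilde y,\tilde u)=\mathcal J(y,u)+\mathcal J(\tilde y-y,\tilde u-u). \label{pyth}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} The admissible pairs form a closed affine space, which contains the pair generated by the feedback $K$. By (\ref{detect}), $\mathcal J^{1/2}$ is an equivalent Hilbert norm on its space of directions. Hence there is a unique minimizer $(y,u)$, it is $\mathcal J$-orthogonal to all directions, and (\ref{pyth}) holds. Comparison with the feedback $K$, together with (\ref{detect}), bounds $y$ and $u$ independently of $U_0$. Let $p\in\Y$ solve
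\[
-p'+A^*p-K^*B_2^*p=C_1^*C_1y+K^*u.
\]
It obeys the required bound by (\ref{wp}). For $v\in L^2(U_0)$ let $\phi'+A\phi-B_2K\phi=B_2v$, $\phi(0)=0$. Then $(\phi,K\phi+v)$ is a direction, and integration by parts gives
\[
0=(C_1y,C_1\phi)_2+(u,K\phi+v)_2=(B_2^*p+u,v)_2.
\]
Thus $u=-B^*p$. Since $K=\Pi_{U_0}K$, we get $K^*(B_2^*p+u)=0$, so (\ref{opt}) holds.

For any two solutions $(y_k,p_k)$ of (\ref{opt}) with disturbances $w_k$, integrating the derivative of $(y_1,p_2)_H$ yields
\begin{equation}
(y_1(0),p_2(0))_H+(w_1,B_1^*p_2)_2=(C_1y_1,C_1y_2)_2+(B^*p_1,B^*p_2)_2. \label{green}
\end{equation}
A solution with zero data therefore has $C_1y=0$ and $B^*p=0$. Then $y=0$ by (\ref{detect}). Moreover $-p'+A^*p-K^*B_2^*p=0$, whence $p=0$.\hfill$\square$

\medskip

For $y_0=0$ define $\T_{U_0}w=B_1^*p$. By (\ref{green}), $\T_{U_0}$ is a bounded nonnegative selfadjoint operator on $L^2(W)$, and
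\begin{equation}
(\T_{U_0}w,w)_2=\min\{\mathcal J(y,u):(y,u)\mbox{ admissible},\ y(0)=0\}. \label{value}
\end{equation}
We put $\ell(U_0)=\|\T_{U_0}\|^{1/2}$.

\begin{lemma}\label{L32}
If $\gamma>\ell(U_0)$, the equation
\begin{equation}
A^*P+PA+P(B_2\Pi_{U_0}B_2^*-\gamma^{-2}B_1B_1^*)P=C_1^*C_1 \label{ric0}
\end{equation}
has a solution $P=P^*\ge0$ in $L(H,H)$ such that $F=-\Pi_{U_0}B_2^*P$ is stabilizing and $\gamma(F)\le\gamma$. With $C$ independent of $U_0$ and $\gamma$,
\begin{equation}
\|P\|\le C\bigl(1+(\gamma^2-\ell(U_0)^2)^{-1}\bigr). \label{gain}
\end{equation}
Moreover, $\gamma_*=\ell(U)$.
\end{lemma}

\noindent\textbf{Proof.} Let $p^0$ be the adjoint state in (\ref{opt}) for the data $(y_0,0)$. A solution of (\ref{opt}) satisfies $w=\gamma^{-2}B_1^*p$ exactly when $(\gamma^2-\T_{U_0})w=B_1^*p^0$, and this equation has a unique solution. Hence, with $\Gamma_0=BB^*-\gamma^{-2}B_1B_1^*$, the system
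\[
y'+Ay+\Gamma_0p=0,\qquad -p'+A^*p=C_1^*C_1y,\qquad y(0)=y_0
\]
is uniquely solvable in $\Y\times\Y$. Define $Py_0=p(0)$. Lemma \ref{L31} gives (\ref{gain}). By uniqueness and invariance under time shifts, $p(t)=Py(t)$ for all $t$, so $y(t)=e^{-(A+\Gamma_0P)t}y_0$. For two such solutions, (\ref{green}) shifted to time $t$ reads
\[
(y_1(t),Py_2(t))_H=\int_t^\infty\bigl((C_1y_1,C_1y_2)_Z+(\Gamma_0Py_1,Py_2)_H\bigr)d\tau .
\]
Thus $P=P^*$. Differentiating at $t=0$, for initial states in $D(A)$, gives (\ref{ric0}).

The function $p-p^0$ is the adjoint state for the data $(0,w)$. The symmetry of the right-hand side of (\ref{green}) gives $(y_0,p(0)-p^0(0))_H=(w,B_1^*p^0)_2$. Therefore
\[
(y_0,Py_0)_H=(y_0,p^0(0))_H+(w,(\gamma^2-\T_{U_0})w)_2\ge0,
\]
the first term being nonnegative by (\ref{green}).

Now apply $u=-B^*Py$ in (\ref{state}) with an arbitrary disturbance. For $y_0\in D(A)$ and $w$ of class $C^1$, equation (\ref{ric0}) gives
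\[
\frac d{dt}(Py,y)_H+\|z\|_Z^2=\gamma^2\|w\|_W^2-\|\gamma w-\gamma^{-1}B_1^*Py\|_W^2.
\]
Integrating over finite intervals and using density, we obtain
\[
\|z\|_2^2\le(Py_0,y_0)_H+\gamma^2\|w\|_2^2
\]
for all data. By (\ref{detect}) and Datko's theorem $F$ is stabilizing, and $\gamma(F)\le\gamma$.

The case $U_0=U$ gives $\gamma_*\le\ell(U)$. Conversely, every stabilizing feedback generates admissible pairs for $U_0=U$, so its level is at least $\ell(U)$ by (\ref{value}).\hfill$\square$

\section{The case of the optimal level}

We can now state the main result.

\begin{theorem}\label{T4}
Assume $(h_1)$--$(h_3)$. There are $C,c,N_0>0$ and subspaces $U_N\subset U$ with $\dim U_N\le N$, $N\ge N_0$, with the following property. For every $\gamma\ge\gamma_*+Ce^{-c\sqrt N}$, equation (\ref{ric0}) with $U_0=U_N$ has a bounded solution $P=P^*\ge0$ for which $-\Pi_{U_N}B_2^*P$ is stabilizing and has level at most $\gamma$. In particular,
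\begin{equation}
0\le\gamma_{*,N}-\gamma_*\le Ce^{-c\sqrt N},\qquad N\ge N_0. \label{main}
\end{equation}
If $\gamma_*>0$, then for $0<\varepsilon\le1/2$ a level at most $\gamma_*+\varepsilon$ is achieved by a feedback of rank $O(\log^2(1/\varepsilon))$ and norm $O(1/\varepsilon)$.
\end{theorem}

The Riccati feedback itself cannot in general be approximated at this rate. For instance, $A=J$, $B_1=B_2=I$, $C_1^*C_1=I$ and $\gamma=1$ give $P=\frac12J^{-1}$, whose distance from the operators of rank $N$ is $\frac12\rho_{N+1}^{-2}$. We show instead that the optimal responses to nearly worst disturbances stay close to a small subspace. For the other disturbances, the error is absorbed by the unused part of the performance bound.

In the rest of this section $(y,p)$ is the solution of (\ref{opt}) for $U_0=U$ and $y_0=0$. We write $\T=\T_U$ and
\[
q_*(w)=\gamma_*^2\|w\|_2^2-(\T w,w)_2\ge0.
\]

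\begin{lemma}\label{L4}
Assume $(h_1)$--$(h_3)$ and $\gamma_*>0$, and let $\delta>0$. There are $C,c>0$ and subspaces $X_n\subset H$ with $\dim X_n\le Cn^2$, $n\ge1$, such that
\begin{equation}
\|(I-\Pi_{X_n})p\|_2\le\delta\,q_*(w)^{1/2}+Ce^{-cn}\|w\|_2\quad\mbox{for all }w\in L^2(W). \label{key}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: the Hamiltonian system at the optimal level.} Put $f=w-\gamma_*^{-2}\T w$ and $p_0=p(0)$. Since $0\le I-\gamma_*^{-2}\T\le I$, and by Lemma \ref{L31},
\begin{equation}
\|f\|_2^2\le\gamma_*^{-2}q_*(w),\qquad\|p_0\|_H\le C\|w\|_2. \label{f}
\end{equation}
As $w=f+\gamma_*^{-2}B_1^*p$, the pair $x=(y,p)$ satisfies $x'=\mathcal Ax+(B_1f,0)$ and $x(0)=(0,p_0)$, where
\[
\mathcal A=\begin{pmatrix}-A&\gamma_*^{-2}B_1B_1^*-B_2B_2^*\\-C_1^*C_1&A^*\end{pmatrix},\qquad D(\mathcal A)=D(A)\times D(A^*).
\]
This operator is a bounded perturbation of $\operatorname{diag}(-A,A^*)$ in $H\times H$. By (\ref{sector}) and a Neumann series, $\Res(s)=(s-\mathcal A)^{-1}$ exists, is compact and has norm $O(1/|s|)$ for large $s$ with $|\re s|\le\kappa_0|\im s|$. Hence the spectrum of $\mathcal A$ is discrete and consists of poles of $\Res$ with principal parts of finite rank. We can thus choose $\kappa\in(0,1]$ so small that the only poles in
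\[
\Sigma=\{s:|\re s|\le\kappa(1+|\im s|)\}
\]
are finitely many points of the imaginary axis.

Write $\Res=\Res_c+\Res_0$, where $\Res_c$ is the sum of the principal parts at these points. All operators $\Res_c(s)$ map into one finite-dimensional space. The function $\Res_0$ is holomorphic near $\Sigma$ and has compact values. Moreover,
\begin{equation}
\|\Res_0(s)\|\le\frac C{1+|s|}\quad(s\in\Sigma),\qquad
\|\Res(\kappa+i\xi)\|\le\frac C{1+|\xi|}\quad(\xi\in\mathbb R). \label{R0}
\end{equation}
Transforming the equation for $x$, we obtain
\begin{equation}
\widehat x(s)=\Res(s)(B_1\widehat f(s),p_0) \label{xhat}
\end{equation}
on the line $\re s=\kappa$ and almost everywhere on the line $\re s=0$.

\smallskip
\emph{Step 2: $p_0$ is close to a fixed finite-dimensional space.} Put $Lx=C_1^*C_1y+(\mu+\kappa)p$. The adjoint equation becomes $-p'+(A^*+\mu+\kappa)p=Lx$. By Parseval's formula,
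\[
p_0=\int_0^\infty e^{-(A^*+\mu)t}e^{-\kappa t}Lx(t)dt
=\frac1{2\pi}\int_{\mathbb R}(A^*+\mu-i\xi)^{-1}L\widehat x(\kappa+i\xi)d\xi .
\]
Substituting (\ref{xhat}), we find $p_0=\mathcal Kp_0+h$, where
\[
\mathcal Ka=\frac1{2\pi}\int_{\mathbb R}(A^*+\mu-i\xi)^{-1}L\Res(\kappa+i\xi)(0,a)\,d\xi
\]
and $h$ is the same integral with $(B_1\widehat f(\kappa+i\xi),0)$ in place of $(0,a)$. The operator under the integral is compact and has norm at most $C(1+|\xi|)^{-2}$. Hence $\mathcal K$ is compact, and $\|h\|_H\le C\|f\|_2$ by the Cauchy--Schwarz inequality.

The operator $I-\mathcal K$, which does not depend on $w$, has closed range and a finite-dimensional kernel $\mathcal N$ in the complexification of $H$. It is bounded below on $\mathcal N^\perp$. The orthogonal decomposition of $p_0$ therefore satisfies
\begin{equation}
p_0=a+b,\qquad a\in\mathcal N,\qquad\|a\|_H\le C\|w\|_2,\qquad\|b\|_H\le C\|f\|_2. \label{split}
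\end{equation}

Let $\Phi_c$ and $\Phi$ be the second rows of $\Res_c$ and $\Res_0$. For almost every $\xi$,
\begin{equation}
\widehat p(i\xi)=\Phi_c(i\xi)(B_1\widehat f(i\xi),p_0)+\Phi(i\xi)(B_1\widehat f(i\xi),b)+\Phi(i\xi)(0,a). \label{three}
\end{equation}
The ranges of the operators $\Phi_c(i\xi)$ generate a finite-dimensional space $X'\subset H$. This takes care of the first term.

\smallskip
\emph{Step 3: the second term of (\ref{three}).} Let $\sigma_m(\xi)=\|(I-\Pi_{H_m})\Phi(i\xi)\|$. These continuous functions are bounded by $C/(1+|\xi|)$. They decrease to zero pointwise as $m\to\infty$, because $\Phi(i\xi)$ is compact. By Dini's theorem and dominated convergence, $\sigma_m\to0$ in $L^\infty(\mathbb R)$ and in $L^2(\mathbb R)$. By (\ref{split}),
\[
\|(I-\Pi_{H_m})\Phi(i\cdot)(B_1\widehat f(i\cdot),b)\|_{L^2(\mathbb R;H)}
\le C(\|\sigma_m\|_{L^\infty}+\|\sigma_m\|_{L^2})\|f\|_2.
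\]
In view of (\ref{f}), we can fix $m$, independent of $w$ and $n$, so that the right-hand side is at most $\delta q_*(w)^{1/2}$.

\smallskip
\emph{Step 4: the third term of (\ref{three}).} We use the classical approximation by polynomials on a geometric mesh. Analyticity plays the same role here as in \cite{Opmeer}, \cite{Stillfjord}. Put $\beta=\kappa/4$ and $\xi_l=(1+\beta)^l-1$, $l\ge0$. On the disc $|s-i\xi_l|\le2\beta(1+\xi_l)$ we have $1+|\im s|\ge(1+\xi_l)/2$. The disc thus lies in $\Sigma$, and $\|\Phi\|\le C/(1+\xi_l)$ on it by (\ref{R0}).

The interval $[\xi_l,\xi_{l+1}]$ has length $\beta(1+\xi_l)$, which is half the radius. By Cauchy's estimates, for $\xi$ in this interval $\Phi(i\xi)$ differs from its Taylor polynomial of degree $n-1$ at $i\xi_l$ by at most $C2^{-n}/(1+\xi)$. The same holds for the reflected intervals. Let $X_n''$ be generated by
\[
\Phi^{(j)}(\pm i\xi_l)(0,a'),\qquad0\le j,l<n,\quad a'\in\mathcal N.
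\]
Then $\dim X_n''\le4n^2\dim\mathcal N$. Using the Taylor polynomials for $|\xi|\le\xi_n$ and (\ref{R0}) elsewhere, we get
\[
\int_{\mathbb R}\|(I-\Pi_{X_n''})\Phi(i\xi)(0,a)\|_H^2d\xi\le C\bigl(4^{-n}+(1+\beta)^{-n}\bigr)\|a\|_H^2.
\]

Take $X_n=X'+H_m+X_n''$ and apply $I-\Pi_{X_n}$ to (\ref{three}). The first term vanishes. The bounds for the other two, with (\ref{split}) and Plancherel's theorem, give (\ref{key}).\hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{T4}.} If $\gamma_*=0$, the minimum in (\ref{value}) for $U_0=U$ is zero for every $w$, so the minimizing control is zero. Then $\ell(U_K)=0$, and Lemma \ref{L32} applies with $U_N=U_K$.

Let $\gamma_*>0$. For $e\in L^2(U)$ let $\phi_e\in\Y$ solve
\[
\phi_e'+A\phi_e-B_2K\phi_e=-B_2e,\qquad\phi_e(0)=0.
\]
By (\ref{wp}) there is $C_0$ such that $\mathcal J(\phi_e,K\phi_e-e)\le C_0\|e\|_2^2$ for all $e$. Choose $\delta>0$ with $2C_0\|B_2\|^2\delta^2\le1$. Take the spaces $X_n$ of Lemma \ref{L4} and put
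\[
U^{(n)}=U_K+B_2^*X_n.
\]
There is an integer $N_0\ge1$ with $\dim U^{(n)}\le N_0n^2$ for all $n\ge1$.

Given $w$, let $u=-B_2^*p$ and $e=(I-\Pi_{U^{(n)}})u$. Then $\|e\|_2\le\|B_2\|\,\|(I-\Pi_{X_n})p\|_2$. The pair
\[
\tilde y=y+\phi_e,\qquad\tilde u=u-e+K\phi_e
\]
solves (\ref{state}) with $y_0=0$, and $\tilde u$ takes values in $U^{(n)}$. By (\ref{pyth}) for $U_0=U$ and by (\ref{key}),
\begin{align*}
\mathcal J(\tilde y,\tilde u)&\le(\T w,w)_2+C_0\|e\|_2^2\\
&\le(\T w,w)_2+q_*(w)+Ce^{-2cn}\|w\|_2^2=(\gamma_*^2+Ce^{-2cn})\|w\|_2^2.
\end{align*}
Thus $\ell(U^{(n)})^2\le\gamma_*^2+Ce^{-2cn}$ by (\ref{value}).

For $N\ge N_0$ put $U_N=U^{(n)}$ with $n=\lfloor\sqrt{N/N_0}\rfloor$. After a change of constants, $\ell(U_N)<\gamma_*+Ce^{-c\sqrt N}$. Lemma \ref{L32} now gives the first assertion and (\ref{main}). For the last assertion, choose $N=O(\log^2(1/\varepsilon))$ with $\ell(U_N)\le\gamma_*+\varepsilon/2$, and take $\gamma=\gamma_*+\varepsilon$. Then $\gamma^2-\ell(U_N)^2\ge\gamma_*\varepsilon$, and (\ref{gain}) bounds the norm of the feedback.\hfill$\square$

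\section{Examples}

Let $H=U=L^2(0,1)$, $V=H_0^1(0,1)$, and let $S=J=-d^2/dx^2$ with Dirichlet boundary conditions. Then $e_j=\sqrt2\sin\pi jx$, with eigenvalues $\lambda_j=\pi^2j^2$. We use the function $g(x)=x-x^3\in D(S)$, whose Fourier coefficients satisfy $g_j^2=72(\pi j)^{-6}$.

\subsection{The need for the correction}

Take $A=S$, $B_2=I$, $W=\mathbb R$, $B_1w=wg$ and $z=(y,u)\in H\times H$. The feedback $F=-S^{-1}$ is optimal, as in the closed-form solution of \cite{BMR}. Indeed,
\[
\gamma(F)^2=\sup_\xi\sum_j\frac{g_j^2(1+\lambda_j^{-2})}{\xi^2+(\lambda_j+\lambda_j^{-1})^2}=\sum_j\frac{g_j^2}{1+\lambda_j^2}.
\]
For any stabilizing $\tilde F$, the transfer function at $s=0$ gives $\gamma(\tilde F)^2\ge\sum_j(y_j^2+u_j^2)$, where $\lambda_jy_j-u_j=g_j$ and $u=\tilde Fy$. Each term is at least $g_j^2/(1+\lambda_j^2)$, which proves optimality.

If the range of $\tilde F$ lies in $H_N$, as that of $F\Pi_{H_N}$ does, the terms with $j>N$ equal $g_j^2/\lambda_j^2$. Hence
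\[
\gamma(\tilde F)^2-\gamma_*^2\ge\sum_{j>N}\frac{g_j^2}{\lambda_j^2(1+\lambda_j^2)}\ge cN^{-13}.
\]
No plain Fourier truncation of $F$ is optimal, while all corrected truncations of large order are optimal by Theorem \ref{T2}.

\subsection{Sharpness of the rate}

We now construct a heat equation with a nonlocal term, and one unstable mode, whose worst disturbance is explicit. Put $\varphi=S^{-1}g$, $\nu=2/(g,\varphi)_H$ and
\[
Ay=Sy-\nu(y,g)_Hg.
\]
Then $(A+S)\varphi=0$. Moreover $A+S\ge0$, since $(y,g)_H^2\le\langle Sy,y\rangle(g,\varphi)_H$ by the Cauchy--Schwarz inequality. On $D(S^2)$ the operator $S^2-A^2$ coincides with the bounded selfadjoint operator
\[
\Gamma y=\nu(y,g)_HSg+\nu(y,Sg)_Hg-\nu^2\|g\|_H^2(y,g)_Hg,
\]
and $(\Gamma y,y)_H=\|Sy\|_H^2-\|Ay\|_H^2$ on $D(S)$. Fix $b>0$ with $b^2\ge\|\Gamma\|$, and let
\begin{equation}
W=H,\qquad B_1=(b^2I-\Gamma)^{1/2},\qquad B_2=bI,\qquad z=(y,u). \label{ex}
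\end{equation}
Thus $\Gamma=B_2B_2^*-B_1B_1^*$. Hypotheses $(h_1)$--$(h_3)$ hold, with $K=-kI$ and $M=-kC_1^*$ for large $k$.

\begin{theorem}\label{T5}
For the system (\ref{ex}) we have $\gamma_*=1$ and, for all large $N$,
\[
e^{-C\sqrt N}\le\gamma_{*,N}-\gamma_*\le e^{-c\sqrt N}.
\]
Every stabilizing $F$ with range in $H_N$ satisfies $\gamma(F)-\gamma_*\ge cN^{-11}$.
\end{theorem}

\noindent\textbf{Proof.} Let $(y,p)$ solve (\ref{opt}) with $U_0=U$ and $y_0=0$. Then $y=-p'+Ap$, so $-p'+Sp\in L^2(H)$. Solving this equation mode by mode shows that $Sp$ and $p'$ belong to $L^2(H)$. We may therefore integrate by parts to obtain
\[
\|y\|_2^2+(\Gamma p,p)_2=\|p'+Sp\|_2^2+\langle(A+S)p(0),p(0)\rangle\ge0.
\]
By (\ref{green}), the left-hand side equals $(\T w,w)_2-\|\T w\|_2^2$. Hence $\|\T\|\le1$.

Put
\[
p_*(t)=e^{-tS}\varphi,\qquad y_*=(A+S)p_*,\qquad w_*=B_1^*p_*.
\]
Since $\varphi\in D(S^2)$, we have $y_*,p_*\in\Y$. Furthermore,
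\[
y_*(0)=0,\qquad -p_*'+Ap_*=y_*,\qquad y_*'+Ay_*=(A^2-S^2)p_*=-\Gamma p_*.
\]
So $(y_*,p_*)$ solves (\ref{opt}) for the disturbance $w_*$, and $\T w_*=w_*$. Also $w_*\ne0$, by uniqueness in Lemma \ref{L31}. This proves $\gamma_*=1$. The upper bound follows from Theorem \ref{T4}.

Let $F$ be stabilizing, with range contained in a finite-dimensional space $X$. Apply (\ref{pyth}), for $U_0=U$, to its response to $w_*$. The minimizing control is $-bp_*$, so
\begin{equation}
(\gamma(F)^2-1)\|w_*\|_2^2\ge b^2\|(I-\Pi_X)p_*\|_2^2. \label{lower}
\end{equation}
The Fourier coefficients of $\varphi$ satisfy $\varphi_j^2/(2\lambda_j)=36(\pi j)^{-12}$. For $X=H_N$ the right-hand side of (\ref{lower}) is therefore $36b^2\sum_{j>N}(\pi j)^{-12}$. This proves the last assertion.

Now let $X$ be any space of dimension at most $N$. We select modes in nearly geometric progression, following the idea of Newman \cite{Newman}. Put
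\[
m=\lceil\sqrt N\rceil,\qquad j_0=m,\qquad j_{k+1}=\lceil(1+1/m)j_k\rceil\quad(0\le k<N).
\]
Then $j_{k+1}\le(1+2/m)j_k$, so $j_N\le me^{2\sqrt N}$. The numbers $\alpha_k=\lambda_{j_k}$ satisfy $\alpha_{k+1}/\alpha_k\ge(1+1/m)^2\ge e^{1/m}$.

Let $d_k$ be the distance in $L^2(0,\infty)$ from $e^{-\alpha_kt}$ to the span of the $e^{-\alpha_lt}$, $0\le l\le N$, $l\ne k$. The classical M\"untz formula (see \cite[Section 4.2]{BE}) reads
\[
d_k^2=\frac1{2\alpha_k}\prod_{l\ne k}\left(\frac{\alpha_k-\alpha_l}{\alpha_k+\alpha_l}\right)^2.
\]
It follows that
\[
2\alpha_kd_k^2\ge\prod_{i\ge1}\tanh^4\frac i{2m}
\ge\exp\left(-4\int_0^\infty\log\coth\frac{t}{2m}\,dt\right)=e^{-\pi^2m}.
\]
There is a unit vector $a=\sum_{k=0}^Na_ke_{j_k}$ orthogonal to $X$. Choose $k$ with $a_k^2\ge1/(N+1)$. Then
\begin{align*}
\|(I-\Pi_X)p_*\|_2^2&\ge\int_0^\infty\Bigl(\sum_{l=0}^Na_l\varphi_{j_l}e^{-\alpha_lt}\Bigr)^2dt\ge a_k^2\varphi_{j_k}^2d_k^2\\
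&\ge\frac{36\,e^{-\pi^2m}}{(N+1)(\pi me^{2\sqrt N})^{12}}\ge e^{-C\sqrt N}.
\end{align*}
Together with (\ref{lower}), this gives the lower bound.\hfill$\square$

\medskip

By Corollary \ref{C2}, no bounded feedback attains $\gamma_*$ in this example. Hence the attainment hypothesis in that corollary cannot be omitted.

\subsection{The role of the control penalty}

Finally, take $A=S$, $W=Z=H$, $B_1=B_2=C_1=I$ and $D_1=0$. The feedback $-kI$ has level at most $1/k$, so $\gamma_*=0$. If $F$ is stabilizing and has rank at most $N$, there is a nonzero $h\in H_{N+1}\cap\ker F$. The transfer function at $s=0$ maps $Sh$ to $h$, and therefore
\[
\gamma_{*,N}\ge\lambda_{N+1}^{-1}=\pi^{-2}(N+1)^{-2}.
\]
Thus Theorem \ref{T4}, unlike Theorem \ref{T2}, does not extend to $D_1=0$.

\end{document}
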